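\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{A single zero pattern puts bilevel linear optimization in NP\\
and yields a polynomial-size big M}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Buchheim proved that bilevel linear optimization belongs to NP, for
  both optimistic and pessimistic followers, and that a valid ``big
  M'' for its KKT-based reformulation can be found in polynomial time.
  We give simpler proofs of these results. In both scenarios, the
  certificate is the set of zero entries of one solution of the
  follower. Its correctness follows by subtracting two feasible
  solutions, without bases, dual variables, or value functions. The
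  same set splits the KKT conditions into two linear systems with the
  original coefficients, from which a big M can be read off.
\end{abstract}

\section{Introduction}

The subject of this note is the bilevel linear optimization problem
\begin{equation}\label{blp}\tag{BLP}
\begin{array}{ll}
  \min & c^\top x+d^\top y\\
  \textnormal{s.t.} & Ax+By=a,~x\ge 0\\
  & y \text{ is an optimal solution of~\eqref{ll}}\;,
\end{array}
\end{equation}
in which a leader chooses~$x$ and a follower then solves
\begin{equation}\label{ll}\tag{LL}
  \min\;\{q^\top y\mid Tx+Wy=h,~y\ge 0\}\;.
\end{equation}
The input consists of $A\in\Q^{k\times n}$, $B\in\Q^{k\times m}$,
$T\in\Q^{r\times n}$, $W\in\Q^{r\times m}$, and rational vectors
$a,c,d,h,q$ of matching dimensions. We call the feasible solutions
of~\eqref{ll} the \emph{responses} to~$x$. As written, \eqref{blp}
describes the \emph{optimistic} scenario, where the leader may pick
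among the optimal responses. In the \emph{pessimistic} scenario, an
optimal response must exist, all optimal responses must satisfy the
\emph{coupling constraints} $Ax+By=a$, and the leader is charged for
the worst of them.

Hansen et al.~\cite{hansen} proved that~\eqref{blp} is strongly
NP-hard. Membership in NP was established by Buchheim~\cite{buchheim}.
His certificate is an optimal basis of~\eqref{ll} in the optimistic
scenario. In the pessimistic scenario it consists of $2k+2$ bases,
where the optimal value given by the first basis is substituted into
the basic solutions given by the others.

Several other routes are now available. Poss et al.~\cite{poss} reduce
the optimistic problem to a system with one quadratic constraint and
use that the feasibility of such systems is in NP. Sugishita and
Carvalho~\cite{sugishita} treat any fixed number of levels by means of
piecewise linear value functions. The simplest earlier argument we
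know guesses a set of active constraints, introduces dual variables,
and appeals to strong duality and complementary slackness. It is
written out, as an enumeration algorithm for the optimistic scenario,
by Buchheim and Duer~\cite[Theorem~3.1]{duer}. To reach the
pessimistic scenario this way, one can first apply the reformulation
of Zeng~\cite{zeng} and Henke et al.~\cite[Section~3.1]{henke}, which
introduces an auxiliary follower problem for each coupling inequality.

A closely related question concerns the mixed-integer reformulation of
Fortuny-Amat and McCarl~\cite{fortuny}. By linear programming duality,
a response~$y$ is optimal if and only if $y^\top s=0$ for some
non-negative vector of the form $s=q-W^\top\lambda$. The optimistic
problem is thus equivalent to
\begin{equation}\label{kkt}\tag{BLP-KKT}
\begin{array}{ll}
  \min & c^\top x+d^\top y\\
  \textnormal{s.t.} & Ax+By=a,~Tx+Wy=h,~W^\top\lambda+s=q\\
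  & x,y,s\ge 0,~y^\top s=0\;,
\end{array}
\end{equation}
which becomes a mixed-integer linear problem when $y^\top s=0$ is
replaced by
\begin{equation}\label{bigm}
  y_j\le M_p(1-z_j),\quad s_j\le M_dz_j,\quad z_j\in\{0,1\}
  \qquad(j=1,\dots,m)\;.
\end{equation}
This replacement can only remove solutions. We call $M_p$ and~$M_d$
\emph{bilevel-correct} if a feasible solution survives whenever there
is one, and an optimal solution survives whenever there is one.
Kleinert et al.~\cite{kleinert} obtained hardness results for
validating given constants, but Buchheim~\cite{buchheim} showed that
suitable constants can be computed in polynomial time. He does so by
estimating the vertices of a polyhedron whose description involves the
inverse of a lower level basis matrix.

We reprove all three theorems of~\cite{buchheim}, with no assumptions
on rank, feasibility, or boundedness. Our starting point is the
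textbook fact that a feasible solution of a linear program is optimal
exactly if no feasible direction improves
it~\cite[Chapter~3]{bertsimas}. Related ideas are well established in
bilevel optimization: see~\cite{bialas,benson} for the description of
the optimistic feasible set in terms of faces and vertices,
and~\cite{battista} for improving directions as certificates of
bilevel infeasibility.

In the optimistic scenario, our test is the primal counterpart of the
one in~\cite{duer}, and what we save is the dual problem and the
duality theorem. The larger saving, which we have not seen elsewhere,
is that the same cone of directions also settles the pessimistic
scenario. One set of indices then replaces the $2k+2$ bases, or the
reformulation with its auxiliary followers. We give these two proofs
in Section~\ref{sec_np} and derive the constants $M_p$ and~$M_d$ in
Section~\ref{sec_bigm}.

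\section{Membership in NP}\label{sec_np}

This section relies on two standard facts, both of which are also used
in~\cite{buchheim}. First, the solvability of a rational system of
linear equations and inequalities can be decided in polynomial
time~\cite{khachiyan}. Second, a linear function that is bounded from
above on a non-empty polyhedron attains its maximum
there~\cite{schrijver}. The second fact is needed only in the
pessimistic scenario. We begin with the optimistic one.

\medskip

\underline{Decision version of~\eqref{blp}, optimistic scenario}
\begin{tabbing}
  Given: \, \= An instance of~\eqref{blp} and a threshold $\alpha\in\Q$.\\[1ex]
  Task: \> Decide whether some $x\ge 0$ has an optimal response~$y$ with\\
  \> $Ax+By=a$ and $c^\top x+d^\top y\le\alpha$.
\end{tabbing}

The idea is that the directions in which the follower can move away
from a response depend only on which of its entries vanish. For
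$Z\subseteq\{1,\dots,m\}$, define the cone
\[
  C_Z:=\{v\in\R^m\mid Wv=0,~v_Z\ge 0\}\;,
\]
and write $Z(y):=\{j\mid y_j=0\}$. Every response~$y$ to~$x$ has the
following two properties.
\begin{itemize}
\item[(a)] If $y_Z=0$, then $y'-y\in C_Z$ for each response~$y'$
  to~$x$.
\item[(b)] If $v\in C_{Z(y)}$, then $y+\varepsilon v$ is a response
  to~$x$ for some $\varepsilon>0$.
\end{itemize}
Indeed, (a) holds because $W(y'-y)=0$ and $(y'-y)_Z=y'_Z\ge 0$, and
(b) holds because $Wv=0$ and $v$ is negative only where $y$ is
positive.

\begin{theorem}\label{theo_opt}
  The optimistic decision problem is in NP, with a subset of
  $\{1,\dots,m\}$ as certificate.
\end{theorem}
\begin{proof}
  We accept a set~$Z$ if the linear system
  \begin{equation}\label{face}
    c^\top x+d^\top y\le\alpha,\quad Ax+By=a,\quad Tx+Wy=h,\quad
    x,y\ge 0,\quad y_Z=0
  \end{equation}
  is solvable and
  \begin{equation}\label{opt}
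    q^\top v\ge 0\quad\text{for all }v\in C_Z\;.
  \end{equation}
  As $C_Z$ is a cone, \eqref{opt} says that the linear system
  $v\in C_Z$, $q^\top v=-1$ is unsolvable. So both tests take
  polynomial time.

  If $Z$ is accepted and $(x,y)$ solves~\eqref{face}, then $y$ is an
  optimal response by~(a) and~\eqref{opt}, so the answer is yes.
  Conversely, a pair $(x,y)$ witnessing the answer yes
  solves~\eqref{face} for $Z:=Z(y)$. Moreover, \eqref{opt} holds,
  since by~(b) a violating~$v$ would give a response better than~$y$.
\end{proof}

Note that some fact about linear programming has to enter any proof of
Theorem~\ref{theo_opt}. A system $Du=b$, $u\ge 0$ is unsolvable if and
only if $(u,t)=0$ is optimal for $\min\{-t\mid Du=tb,~u,t\ge 0\}$, and
the latter is an instance of our problem with the coupling constraints
$(u,t)=0$. The theorem thus implies that the unsolvability of linear
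systems can be certified.

The pessimistic problem asks about all optimal responses at once.

\medskip

\underline{Decision version of~\eqref{blp}, pessimistic scenario}
\begin{tabbing}
  Given: \, \= An instance of~\eqref{blp} and a threshold $\alpha\in\Q$.\\[1ex]
  Task: \> Decide whether, for some $x\ge 0$, an optimal response exists and\\
  \> \emph{every} optimal response~$y$ satisfies $Ax+By=a$ and $c^\top x+d^\top y\le\alpha$.
\end{tabbing}

By~(a), all optimal responses can be reached from one of them along
directions $v\in C_Z$ with $q^\top v=0$. It therefore suffices to
check that none of these directions harms the leader.

\begin{theorem}\label{theo_pess}
  The pessimistic decision problem is in NP, again with a subset of
  $\{1,\dots,m\}$ as certificate.
\end{theorem}
\begin{proof}
  We accept~$Z$ if \eqref{face} is solvable, \eqref{opt} holds, and
  \begin{equation}\label{pess}
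    Bv=0~\text{ and }~d^\top v\le 0
    \quad\text{for all $v\in C_Z$ with $q^\top v=0$}\;.
  \end{equation}
  Let $G$ consist of~$d$ and the columns of $B^\top$ and~$-B^\top$.
  Then \eqref{pess} says that the linear system $v\in C_Z$,
  $q^\top v=0$, $g^\top v=1$ is unsolvable for each $g\in G$, which
  can be tested in polynomial time.

  Let $Z$ be accepted and let $(x,y)$ solve~\eqref{face}. As before,
  $y$ is an optimal response to~$x$. For any optimal response~$y'$,
  the vector $v:=y'-y$ lies in~$C_Z$ by~(a) and has $q^\top v=0$. So
  \eqref{pess} gives $Ax+By'=Ax+By=a$ and
  $c^\top x+d^\top y'\le c^\top x+d^\top y\le\alpha$, and the answer
  is yes.

  Conversely, let $x$ witness the answer yes. Its optimal responses
  form a non-empty polyhedron on which $d^\top y\le\alpha-c^\top x$.
  Choose an optimal response~$y$ that maximizes $d^\top y$ and set
  $Z:=Z(y)$. As before, $(x,y)$ solves~\eqref{face} and \eqref{opt}
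  holds. If $v\in C_Z$ and $q^\top v=0$, then by~(b) some
  $y+\varepsilon v$ with $\varepsilon>0$ is an optimal response as
  well. Both responses satisfy the coupling constraints, so $Bv=0$,
  and the choice of~$y$ gives $d^\top v\le 0$. This
  proves~\eqref{pess}.
\end{proof}

The conditions \eqref{opt} and~\eqref{pess} do not involve~$x$, and
all systems tested are assembled directly from the input data. In
particular, no encoding lengths had to be estimated.

A single set~$Z$ suffices in Theorem~\ref{theo_pess} because the
coupling constraints are equations, as they are in~\cite{buchheim}.
Coupling inequalities cannot simply be turned into equations in the
pessimistic scenario~\cite[Remark~2.3]{duer}, but the proof covers
them too. It never changes~$x$, so it can be applied to each
inequality in place of $c^\top x+d^\top y\le\alpha$. Each inequality
then has its own set~$Z$ and, as in~\cite{zeng,henke}, its own copy
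of~$y$, and the copies of~\eqref{face} are solved together with a
common~$x$.

\section{Computation of bilevel-correct bounds}\label{sec_bigm}

We return to the optimistic scenario and to the constants
in~\eqref{bigm}. Given rational equations $Du=b$, we multiply each of
them by the product of its denominators, which does not change the
solutions. In terms of the resulting integer coefficients, we define
\[
  \Delta(D,b):=\prod_i\Big(1+|b_i|+\sum_j|D_{ij}|\Big)\;.
\]
This number can be computed in polynomial time. It bounds the absolute
value of every minor of the integer matrix $(D~b)$, since the absolute
values of the terms in the Leibniz formula all occur when the product
is expanded. The next lemma is the usual estimate for basic solutions,
compare~\cite[Chapter~10]{schrijver} and~\cite[Lemma~3]{buchheim}. We
include its proof to keep the note self-contained.

\begin{lemma}\label{small}
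  Let $J$ be any set of indices. If
  $\min\{f^\top u\mid Du=b,~u\ge 0,~u_J=0\}$ has an optimal solution,
  then it has one whose entries are at most $\Delta(D,b)$.
\end{lemma}
\begin{proof}
  Take an optimal~$u$ with minimal support~$S$. Suppose that $Dw=0$
  for some $w\ne 0$ supported in~$S$; we may assume that $w$ has a
  negative entry. Since $u\pm\varepsilon w$ are feasible for
  small~$\varepsilon$, we have $f^\top w=0$. Moving from~$u$ along~$w$
  until a positive entry first vanishes then contradicts the
  minimality of~$S$. Hence the columns of~$D$ indexed by~$S$ are
  linearly independent. By Cramer's rule, each non-zero entry of~$u$
  is a minor of the integer matrix $(D~b)$ divided by a non-zero
  integer.
\end{proof}

\begin{theorem}\label{theo_bigm}
  The following constants, computable in polynomial time, are
  bilevel-correct:
  \[
    M_p:=\Delta\left(\begin{pmatrix}A&B\\T&W\end{pmatrix},
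    \begin{pmatrix}a\\h\end{pmatrix}\right),\qquad
    M_d:=\Delta\left(\begin{pmatrix}W^\top&-W^\top&I\end{pmatrix},\,q\right).
  \]
\end{theorem}
\begin{proof}
  Let $(x',y',\lambda',s')$ be optimal for~\eqref{kkt}. Set $Z:=Z(y')$
  and $N:=\{1,\dots,m\}\setminus Z$, so that $s'_N=0$. Then the two
  systems
  \begin{subequations}
    \begin{align}
      & Ax+By=a,~Tx+Wy=h, && x,y\ge 0, && y_Z=0\;,\label{primal}\\
      & W^\top\lambda^+-W^\top\lambda^-+s=q, &&
        \lambda^+,\lambda^-,s\ge 0, && s_N=0\label{dual}
    \end{align}
  \end{subequations}
  are solvable. Any solution of the first combines with any solution
  of the second to a feasible solution of~\eqref{kkt}, with
  $\lambda:=\lambda^+-\lambda^-$. In particular, $(x',y')$ minimizes
  $c^\top x+d^\top y$ over~\eqref{primal}. Lemma~\ref{small} yields a
  minimizer with entries at most~$M_p$ and, for the zero objective, a
  solution of~\eqref{dual} with entries at most~$M_d$. Together they
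  are optimal for~\eqref{kkt}, and they satisfy~\eqref{bigm} when $z$
  is the incidence vector of~$Z$. As the constants do not depend on
  $c$ and~$d$, the case $c=0$, $d=0$ shows that feasibility is
  preserved as well.
\end{proof}

Unlike the primal bound in~\cite{buchheim}, our~$M_p$ is also
independent of the follower's objective~$q$. As in~\cite{buchheim},
the constants need not retain all optimal solutions, nor the
unboundedness of~\eqref{blp}. No finite constants can do so in
general: let the follower's only equation be $y=x$, and let the leader
minimize $0$ or~$-y$, respectively.

\begin{remark}
  Theorem~\ref{theo_bigm} extends to the pessimistic scenario without
  further binary variables. Read without the threshold, the proof of
  Theorem~\ref{theo_pess} shows that $x$ is feasible for the
  pessimistic leader and $y$ is a worst optimal response to it if and
  only if $(x,y)$ solves~\eqref{primal} for some~$Z$ satisfying
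  \eqref{opt} and~\eqref{pess}. By Farkas' lemma, \eqref{opt} is
  equivalent to the solvability of~\eqref{dual}, and \eqref{pess} to
  that of
  \[
    s^g=W^\top\lambda^g+\mu^gq-g,\quad s^g\ge 0,\quad s^g_N=0
    \qquad(g\in G)\;,
  \]
  with free variables $\lambda^g\in\R^r$ and $\mu^g\in\R$. After
  splitting the free variables, Lemma~\ref{small} gives a bound~$M_g$
  for each of these systems that does not depend on~$Z$. Add the
  systems to the mixed-integer problem, with $s^g\le M_gz$ in place of
  $s^g_N=0$. They share no variables with \eqref{primal}
  and~\eqref{dual}, so the proof of Theorem~\ref{theo_bigm} applies
  with the same $M_p$ and~$M_d$.
\end{remark}

\end{document}
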